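# Instability of Koopman Methods for Forecasting Nonconformal Motions over Unknown Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the one-step error bounds of Powell et al. for kernel approximations of the Koopman operator extend to repeated forecasts. The motion is quasi-periodic on an unknown torus $Q\subset\mathbb R^d$, and the data are exact samples with fill distance $h$. If the motion is conformal in the metric that $Q$ inherits from $\mathbb R^d$, every sample set gives spectral radius at most $1+O(h^2)$, and forecasts remain accurate for order $h^{-2}\log(1/h)$ steps. Otherwise every trajectory contains quasi-uniform sample sets, with $h\to0$, for which a fixed fraction of the eigenvalues lie a fixed distance outside the unit disc. The forecast horizon then has exact order $\log(1/h)$. Such samples need not be chosen by an adversary. For a planar two-link leg and almost every pair of angular speeds, they are produced by the center selection algorithm of Powell et al., for a set of thresholds of positive lower logarithmic density.

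## 1 Introduction

Kernel methods can model a motion without identifying the manifold that supports it. In [1], a system

$$x_{i+1}=f(x_i),\qquad y_{i+1}=G(x_{i+1})$$

evolves on an unknown compact submanifold $Q\subset\mathbb R^d$. Centers $\Xi$ are selected from one trajectory, and a radial kernel on $\mathbb R^d$ defines the interpolation operator $\Pi$ at these centers. The Koopman operator $U_fG=G\circ f$ is approximated by

$$U_f^\Xi:=\Pi\,U_f\,\Pi ,$$

a form of extended dynamic mode decomposition (EDMD). Theorems 2 and 3 of [1] bound the error of one step by a power of the fill distance $h$. The sampling times are arbitrary, and the shape of $Q$ affects only the constants.

A linear model is attractive because its powers $(U_f^\Xi)^t$ give forecasts at later times. Iterating the one-step bound guarantees accuracy for only order $\log(1/h)$ steps. One might expect much more for quasi-periodic motion, where nearby trajectories never separate and the powers of $U_f$ are uniformly bounded. We show that a better guarantee holds exactly when $f$ is conformal.

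**Example 1.** A planar leg has a fixed hip and segments of lengths $l_1,l_2>0$. Its state consists of the knee and ankle positions,

$$\Phi(\theta)=\big(l_1e^{2\pi i\theta_1},\ l_1e^{2\pi i\theta_1}+l_2e^{2\pi i\theta_2}\big)\in\mathbb C^2=\mathbb R^4 .$$

The segments turn at constant speeds, so one time step sends $\theta$ to $\theta+\alpha$. This map is the restriction of a linear map of $\mathbb R^4$ with bounded powers, and it satisfies the regularity hypothesis of [1]. Section 4.2 shows that the centers chosen by Algorithm 1 of [1] can nevertheless make $U_f^\Xi$ exponentially unstable, at a rate that does not decrease as $h\to0$.

### 1.1 Related Research

The approximation $U_f^\Xi$ comes from [2], and its analysis rests on the theory of restricted kernels in [3]. Köhne et al. [4] prove invariance of Wendland native spaces and uniform one-step bounds on Euclidean domains. Conradie et al. [5] give multi-step bounds that are computed a posteriori from the data. They also review the known fact that EDMD can have spurious eigenvalues. An unstable kernel EDMD model is observed numerically by Shah and Cortés [6].

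The closest earlier idea appears in collocation methods for transport equations. Platte and Driscoll [7] study unstable eigenvalues of radial basis function differentiation matrices and prove stability results on periodic domains. Martel and Platte [8] find that eigenvalues leave the imaginary axis linearly when ideal nodes are perturbed. We also use a first-order perturbation of nodes, but must show that its effect survives as $h\to0$ for a fixed map and kernel. We know of no earlier geometric criterion for this, and no earlier proof of instability for a center selection algorithm.

The tools we borrow are pseudodifferential calculus [9], the Fourier construction of polyharmonic cardinal splines [10], and equidistribution in the space of lattices [11]. For recent results on the integral operator of a restricted kernel, see [12].

### 1.2 Overview of New Results

There are three contributions.

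*(1) A criterion for stability.* For quasi-periodic motion, the spectral radius of $U_f^\Xi$ is at most $1+o(1)$ for all sample sets as $h\to0$ if and only if $f$ is conformal (Theorems 2 and 3). When the criterion fails, a positive fraction of the spectrum can be unstable, even for quasi-uniform samples from one trajectory.

*(2) The exact forecast horizon.* For every nonconformal quasi-periodic motion, the logarithmic guarantee is optimal up to a constant. No finite amount of additional smoothness of the observable improves its order (Theorems 1 and 3).

*(3) Instability of greedy center selection.* In Example 1, for almost every $\alpha$, the algorithm of [1] itself produces such samples from every initial state (Theorem 4).

## 2 Background Theory

### 2.1 Symbols and Nomenclature

Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, and let $\Phi:\mathbb T^k\to Q\subset\mathbb R^d$ be a smooth embedding with image $Q$. We identify $Q$ with $\mathbb T^k$ and assume throughout that

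$$f(\theta)=\theta+\alpha,\qquad 1,\alpha_1,\dots,\alpha_k\ \text{rationally independent}.$$

Every forward orbit is therefore dense. The induced metric is $g(\theta)=D\Phi(\theta)^TD\Phi(\theta)$. The map $f$ is *conformal* if $g(\theta+\alpha)$ is a scalar multiple of $g(\theta)$ for every $\theta$. By density of orbits, this holds exactly when $g(\theta)$ is a scalar function times a constant matrix $g_0$.

A sample set $\Xi$ has $M$ points and fill distance $h$, always assumed sufficiently small. We measure $h$ in the flat metric, which is equivalent to the intrinsic and ambient distances. A family of sample sets is *quasi-uniform* if distinct samples are at distance $\gtrsim h$. The norm of $W^{r,2}(\mathbb T^k)$ is $\|\cdot\|_r$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing. Constants may depend on $\Phi$, $\alpha$, the kernel and, where it is assumed, the quasi-uniformity constant.

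### 2.2 Reproducing Kernel Hilbert Spaces

Fix a noninteger $\nu>1$. We assume that the kernel $\phi(|x-x'|)$ on $\mathbb R^d$ has Fourier transform $\asymp(1+|\omega|^2)^{-\nu-d/2}$, and that

$$\phi(r)=\phi_0(r^2)+r^{2\nu}\phi_1(r^2)\qquad(0\le r\le\operatorname{diam}Q)$$

with $\phi_0,\phi_1$ smooth and $\phi_1(0)\ne0$. Examples are the Matérn kernels of orders $3/2,5/2,\dots$, and the Wendland kernels for $\mathbb R^d$ of class $C^2,C^4,\dots$ whose support radius exceeds $\operatorname{diam}Q$.

The restricted kernel has native space $\mathcal R=W^{s,2}(\mathbb T^k)$, where $s=\nu+k/2$ (Appendix, A1). The operator $\Pi$ is the $\mathcal R$-orthogonal projection whose null space is $Z_\Xi=\{z\in\mathcal R:z|_\Xi=0\}$. For $z\in Z_\Xi$,

$$\|z\|_0\lesssim h^s\|z\|_s,\qquad \|z\|_{s-1}\lesssim h\|z\|_s,\qquad \|z\|_\infty\lesssim h^\nu\|z\|_s. \tag{1}$$

The first bound is part of A1. The others follow from it by Sobolev interpolation and Agmon's inequality.

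**Lemma 1.** *We have $(u,w)_{\mathcal R}=\langle Pu,w\rangle$, where $P$ is a symmetric classical pseudodifferential operator of order $2s$. Its principal symbol is $c_0\sqrt{\det g(\theta)}\,(\omega^Tg(\theta)^{-1}\omega)^s$, with $c_0\neq0$.*

*Proof.* For small $z$, write $|\Phi(\theta)-\Phi(\theta-z)|^2=z^Tg(\theta,z)z$, with $g(\theta,z)$ smooth and $g(\theta,0)=g(\theta)$. By Taylor's theorem, the restricted kernel is a smooth function plus an asymptotic sum of terms homogeneous in $z$ of degrees $2\nu,2\nu+1,\dots$. It is smooth off the diagonal.

The leading homogeneous term is $\phi_1(0)(z^Tgz)^\nu$. Since $\nu$ is not an integer, its Fourier transform away from zero is a nonzero multiple of $(\det g)^{-1/2}(\omega^Tg^{-1}\omega)^{-s}$. By A2, the integral operator of the kernel is elliptic of order $-2s$. By the reproducing property, it is the Riesz isomorphism $W^{-s,2}\to\mathcal R$. Take $P$ to be its inverse. ∎

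### 2.3 The EDMD Matrix and the Forecast Horizon

Let $L_\xi$ be the interpolant that equals one at $\xi\in\Xi$ and zero at the other samples. On vectors of sample values, $U_f^\Xi$ acts by the matrix

$$A_\Xi=\big[L_{\xi'}(f(\xi))\big]_{\xi,\xi'\in\Xi}.$$

We call $\Xi$ *$c$-unstable* if at least $cM$ eigenvalues of $A_\Xi$, counted with multiplicity, have modulus at least $1+c$. Such eigenvalues are spurious, since the spectrum of $U_f$ on $\mathcal R$ lies on the unit circle.

Every eigenvalue of $A_\Xi$ has modulus at most $\|U_f\|$, the operator norm on $\mathcal R$. If $N$ of them have modulus at least $e^{a/2}$, where $a>0$, then $\log|\det A_\Xi|\le N\log\|U_f\|+aM/2$. Hence

$$\log|\det A_\Xi|\ge aM\quad\Longrightarrow\quad \Xi\text{ is $c$-unstable, with }c=c(a,\|U_f\|)>0. \tag{2}$$

The forecast error and the forecast horizon are

$$e_t(\Xi,G)=\|U_f^tG-(U_f^\Xi)^tG\|_\infty,\qquad T(\Xi)=\inf\{t\ge1: e_t(\Xi,G)>\|G\|_{\mathcal R}\text{ for some }G\in\mathcal R\}.$$

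Put $w_0=G$, $w_{j+1}=U_f\Pi w_j$ and $z_j=w_j-\Pi w_j$. Then $U_f^tG-(U_f^\Xi)^tG=\sum_{j=0}^tU_f^{t-j}z_j$, so (1) gives

$$e_t(\Xi,G)\lesssim h^\nu\sum_{j=0}^t\|z_j\|_s. \tag{3}$$

For quasi-uniform samples, a vector $y$ of sample values also has a smooth interpolant $G_y$ made of disjoint bumps of radius $\asymp h$. Scaling gives

$$\|G_y\|_\infty=|y|_\infty,\qquad \|G_y\|_r\lesssim h^{k/2-r}|y|_2\quad\text{for each fixed }r\ge0. \tag{4}$$

**Theorem 1.** *Every sample set satisfies $T(\Xi)\gtrsim\log(1/h)$. If the sets $\Xi_n$ are quasi-uniform and $c$-unstable for a fixed $c>0$, and $h_n\to0$, then*

$$T(\Xi_n)\asymp\log(1/h_n).$$

*Moreover, for each $r\ge s$ there are times $t_n=O(\log(1/h_n))$ such that $\sup_n e_{t_n}(\Xi_n,G)=\infty$ for all $G$ in a dense $G_\delta$ subset of $W^{r,2}$.*

*Proof.* The first claim follows from (3) and $\|z_j\|_{\mathcal R}\le\|U_f\|^j\|G\|_{\mathcal R}$.

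For the others, take an eigenvector $y$ with $|y|_\infty=1$ whose eigenvalue has modulus at least $1+c$. Then $e_t(\Xi_n,G_y)\ge(1+c)^t-1$, while $\|G_y\|_r\lesssim h_n^{-r}$. Passing to the real or imaginary part, the error operator from $W^{r,2}$ to $C(Q)$ has norm $\gtrsim h_n^r((1+c)^t-1)$. This tends to infinity at $t_n=\lceil(r+1)\log(1/h_n)/\log(1+c)\rceil$. Taking $r=s$ bounds the horizon, and the Banach–Steinhaus theorem gives the last claim. ∎

## 3 Stability of Repeated Forecasts

### 3.1 Conformal Motions

For a conformal motion, interpolation is nearly orthogonal in a norm that the dynamics preserves. No separation of the samples is needed.

**Theorem 2.** *If $f$ is conformal, then for every sample set the spectral radius of $A_\Xi$ is at most $e^{Ch^2}$, and*

$$e_t(\Xi,G)\le C\sqrt t\,e^{Cth^2}h^\nu\|G\|_{\mathcal R}\qquad(t\ge1).$$

*In particular, $T(\Xi)\gtrsim h^{-2}\log(1/h)$.*

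*Proof.* Let $P_0$ be the Fourier multiplier $(1+\omega^Tg_0^{-1}\omega)^s$. The inner product $(u,w)_*=\langle P_0u,w\rangle$ gives an equivalent norm on $\mathcal R$ in which $U_f$ is an isometry. By Lemma 1 there is a smooth function $a$ such that $R=aP-P_0$ has order $2s-1$.

Let $u$ be in the range of $\Pi$, and let $z\in Z_\Xi$. Since $az\in Z_\Xi$,

$$0=\langle Pu,az\rangle=(u,z)_*+\langle Ru,z\rangle .$$

Thus $|(u,z)_*|\lesssim\|u\|_s\|z\|_{s-1}\lesssim h\|u\|_*\|z\|_*$. Young's inequality gives $\|u+z\|_*^2\ge(1-Ch^2)\|u\|_*^2+\frac12\|z\|_*^2$. Applying this to $w_j=\Pi w_j+z_j$ and enlarging $C$, we obtain

$$\|w_{j+1}\|_*^2+\tfrac12\|z_j\|_*^2\le e^{Ch^2}\|w_j\|_*^2 .$$

This bounds the spectral radius, and it gives $\sum_{j\le t}\|z_j\|_*^2\le2e^{C(t+1)h^2}\|G\|_*^2$. The error bound follows from (3) and the Cauchy–Schwarz inequality. Since $\nu>1$, the bound tends to zero for $t\le c\,h^{-2}\log(1/h)$ when $c$ is small. ∎

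### 3.2 Nearly Invariant Sample Sets

To prove instability we use (2). The determinant has a simple expansion when $f$ nearly permutes the samples. Fix $0<\gamma<\min\{1,\nu-1\}$.

**Lemma 2.** *Let $\Xi$ be quasi-uniform. The functions $L_\xi(\xi+h\,\cdot)$ are uniformly bounded in $W^{s,2}(h^{-1}\mathbb T^k)$ and in $C^{1,\gamma}(\mathbb R^k)$. If $f(\Xi)=\{\xi+\delta_\xi:\xi\in\Xi\}$, with $|\delta_\xi|\le\varepsilon h$ and $\varepsilon$ sufficiently small, then*

$$\log|\det A_\Xi|=\sum_{\xi\in\Xi}\nabla L_\xi(\xi)\cdot\delta_\xi+O(M\varepsilon^{1+\gamma}).$$

*Proof.* Let $u=\sum y_\xi L_\xi=\Pi G_y$. By (4), and by (1) applied to $u-G_y$, we have $\|u\|_0+h^s\|u\|_s\lesssim h^{k/2}|y|_2$. Hence $u(h\,\cdot)$ has norm $\lesssim|y|_2$ in $W^{s,2}(h^{-1}\mathbb T^k)$. Sobolev embedding on unit balls now proves the first claim. The unit balls about the points $\xi/h$ have bounded overlap, so it also gives

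$$\sum_\xi\|u(\xi+h\,\cdot)\|^2_{C^1(|z|\le1)}\lesssim|y|_2^2 .$$

After a permutation of rows, $A_\Xi$ becomes $I+E$, where $(Ey)_\xi=u(\xi+\delta_\xi)-u(\xi)$. The last display shows that $\|E\|_{\ell^2\to\ell^2}\lesssim\varepsilon$. Summing $\log(1+\lambda)$ over the eigenvalues of $E$ gives $\log|\det(I+E)|=\operatorname{tr}E+O(M\varepsilon^2)$. Finally, the $C^{1,\gamma}$ bound gives $E_{\xi\xi}=\nabla L_\xi(\xi)\cdot\delta_\xi+O(\varepsilon^{1+\gamma})$. ∎

### 3.3 Interpolation on Two Interlaced Lattices

We next compute $\nabla L_\xi(\xi)$ when the samples locally resemble $X_v=\mathbb Z^k\cup(\mathbb Z^k+v)$, with $v\notin\mathbb Z^k$. Let $g$ be a positive definite matrix and $\Omega=[-\frac12,\frac12]^k\setminus\{0\}$. For $\omega\in\Omega$ and $m\in\mathbb Z^k$, set

$$a_m=\big((\omega+m)^Tg^{-1}(\omega+m)\big)^{-s},\qquad p_m=\frac{a_m}{\sum_{m'}a_{m'}},\qquad \chi_\omega(z)=\sum_mp_me^{2\pi i(\omega+m)\cdot z},$$

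$$\Delta_\omega(v)=1-|\chi_\omega(v)|^2=\sum_{m,m'}p_mp_{m'}\big(1-\cos2\pi(m-m')\cdot v\big). \tag{5}$$

Define

$$F(g,v)=\frac12\int_\Omega\log\Delta_\omega(v)\,d\omega,\qquad J(g,v)=\nabla_vF(g,v).$$

Both are unchanged when $g$ is multiplied by a positive scalar.

Locally uniformly in $(g,v)$, we have $p_0\asymp1$ and $p_m\asymp|\omega|^{2s}|m|^{-2s}$ for $m\ne0$. Hence $\Delta_\omega(v)\asymp|\omega|^{2s}$. Its first two derivatives in $v$ are $O(|\omega|^{2s})$, because $2s>k+2$. It follows that $F$ is finite, and that $J$ is continuous and locally Lipschitz in $v$, locally uniformly in $g$.

The function $F$ is also real analytic in $g$. Indeed, a small complex perturbation of $g^{-1}$ multiplies all the $a_m$ by factors uniformly close to one. The terms of (5) are nonnegative, so $\Delta_\omega(v)$ is multiplied by a holomorphic factor uniformly close to one.

**Lemma 3.** *Let $\Xi_n$ be quasi-uniform with $h_n\asymp\ell_n\to0$. Let $\xi_n\in\Xi_n$ tend to $\theta$, and let $B$ be an invertible matrix. Suppose that the sets $X_n=\{z\in\mathbb R^k:\xi_n+\ell_nB(z-v)\in\Xi_n\}$ converge locally, point by point, to $X_v$. Then*

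$$\ell_nB^T\nabla L_{\xi_n}(\xi_n)\to J(\tilde g,v),\qquad\text{where }\tilde g=B^Tg(\theta)B.$$

*Proof.* Put $u_n(z)=L_{\xi_n}(\xi_n+\ell_nB(z-v))$. By Lemma 2, this sequence is precompact in $C^1_{\rm loc}$. Any limit $u$ belongs to $W^{s,2}(\mathbb R^k)$, equals one at $v$, and vanishes on the rest of $X_v$. We claim that

$$\int(\zeta^T\tilde g^{-1}\zeta)^s\,\hat u(\zeta)\overline{\hat\psi(\zeta)}\,d\zeta=0\qquad\text{for all }\psi\in W^{s,2}(\mathbb R^k)\text{ vanishing on }X_v. \tag{6}$$

By cutting off, mollifying and correcting finitely many values, it suffices to treat $\psi\in C_c^\infty$. Subtracting small bumps gives $\psi_n\to\psi$ in $C_c^\infty$ with $\psi_n|_{X_n}=0$. For large $n$, the function $\psi_n$ represents an element of $Z_{\Xi_n}$. Orthogonality gives $\int u_n\,P_n\psi_n\,dz=0$, where $P_n$ has symbol

$$\ell_n^{2s}\,P\big(\xi_n+\ell_nB(z-v),\,B^{-T}\zeta/\ell_n\big)$$

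and $P(\theta,\omega)$ is a full symbol of $P$, periodic in $\theta$.

These symbols converge pointwise to a nonzero constant times $(\zeta^T\tilde g^{-1}\zeta)^s$. Since $k+1<2s$, their $\zeta$-derivatives through order $k+1$ are uniformly $O((1+|\zeta|)^{2s})$. Integration by parts gives $|P_n\psi_n(z)|\lesssim(1+|z|)^{-k-1}$. The $u_n$ are uniformly bounded, so dominated convergence proves (6).

Condition (6) and the values on $X_v$ determine $u$, as one sees by taking $\psi$ to be the difference of two solutions. With $\chi$ and $\Delta$ formed from $\tilde g$, the solution is

$$u(z)=\int_\Omega\frac{\chi_\omega(z-v)-\overline{\chi_\omega(v)}\,\chi_\omega(z)}{\Delta_\omega(v)}\,d\omega .$$

To verify this, let $j\in\mathbb Z^k$. The integrand is $0$ at $z=j$ and $e^{2\pi i\omega\cdot j}$ at $z=v+j$, so the values on $X_v$ are correct. Next,

$$\hat u(\omega+m)=p_m\big(e^{-2\pi i(\omega+m)\cdot v}-\overline{\chi_\omega(v)}\big)\big/\Delta_\omega(v)=O\big((1+|m|)^{-2s}\big),$$

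where for $m=0$ we use that the bracket has modulus at most $2(1-p_0)$. Hence $u\in W^{s,2}(\mathbb R^k)$. Also, $(\zeta^T\tilde g^{-1}\zeta)^s\hat u(\zeta)=b_0(\zeta)+b_1(\zeta)e^{-2\pi i\zeta\cdot v}$ with $b_0,b_1$ bounded and periodic, so Poisson summation gives (6).

Finally, $u$ is real by uniqueness, and $\nabla\chi_\omega(0)$ is imaginary. Therefore

$$\nabla u(v)=-\int_\Omega\frac{\operatorname{Re}\big(\overline{\chi_\omega(v)}\nabla\chi_\omega(v)\big)}{\Delta_\omega(v)}\,d\omega=J(\tilde g,v).\qquad∎$$

The next lemma will show that $F$ distinguishes metrics that are not proportional. Put

$$D_\sigma=\operatorname{diag}(1,\sigma,\dots,\sigma),\qquad \kappa(g)=\sqrt{\det g}\,\big((g^{-1})_{11}\big)^{k/2}.$$

**Lemma 4.** *Let $k\ge2$. There is a finite function $F_0$ on $\mathbb R\setminus\mathbb Z$, tending to $-\infty$ at each integer, such that whenever $v_1\notin\mathbb Z$,*

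$$\sigma^{1-k}F(D_\sigma gD_\sigma,v)\to\kappa(g)F_0(v_1)\qquad(\sigma\downarrow0),$$

*locally uniformly in $g$.*

*Proof.* For $\rho>0$, define

$$\varrho(x,\rho)=\frac{\big|\sum_{j\in\mathbb Z}((x+j)^2+\rho^2)^{-s}e^{2\pi ijv_1}\big|}{\sum_{j\in\mathbb Z}((x+j)^2+\rho^2)^{-s}} .$$

This function is continuous, periodic in $x$, and less than one. For $\rho\le1$, two consecutive terms each carry a fraction $\gtrsim\rho^{2s}$ of the denominator, so $1-\varrho^2\gtrsim\rho^{4s}$. For $\rho\ge1$, Poisson summation gives $\varrho\lesssim e^{-c\rho}$. Consequently

$$H(\rho)=\sup_{x,\ \rho'\ge\rho}\big|\log(1-\varrho(x,\rho')^2)\big|$$

has at most a logarithmic singularity at zero and decays exponentially. Thus

$$F_0(v_1)=\frac12\int_{\mathbb R^{k-1}}\int_0^1\log\big(1-\varrho(x,|\zeta|)^2\big)\,dx\,d\zeta$$

is finite. As $v_1$ approaches an integer, $\varrho\to1$ pointwise, and Fatou's lemma gives $F_0(v_1)\to-\infty$.

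Complete the square in the form

$$(x,\zeta)^Tg^{-1}(x,\zeta)=(g^{-1})_{11}\big((x+l\cdot\zeta)^2+|R\zeta|^2\big),$$

so that $|\det R|^{-1}=\kappa(g)$. In the integral defining $F(D_\sigma gD_\sigma,v)$, substitute $\omega=(\omega_1,\sigma\zeta)$, and group the indices $m=(m_1,m')$ by $m'$. Then $|\chi_\omega(v)|$ is at most a convex combination of values of $\varrho$ whose second arguments are $|R(\zeta+m'/\sigma)|\ge c|\zeta|$. Hence $|\log\Delta_\omega(v)|\le H(c|\zeta|)$.

For fixed $\zeta\ne0$, the groups with $m'\ne0$ have total weight $O(\sigma^{2s-1})$. Therefore $|\chi_\omega(v)|\to\varrho(\omega_1+l\cdot\zeta,|R\zeta|)$. Dominated convergence and a linear change of variables give the limit. The same argument applies along any convergent sequence of positive definite matrices with positive definite limit, which gives local uniformity. ∎

### 3.4 Nonconformal Motions

Given an invertible matrix $B$ and $v_0\notin\mathbb Z^k$, define

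$$\mathcal D(\theta)=J\big(B^Tg(\theta+\alpha)B,v_0\big)-J\big(B^Tg(\theta)B,v_0\big).$$

This vector field is continuous and has mean zero.

**Lemma 5.** *Given $B$ and $v_0$, there are $C,\varepsilon_0>0$ with the following property. Let $v:\mathbb T^k\to\mathbb R^k$ be continuous, with $\|v-v_0\|_\infty\le\varepsilon$ and $0<\varepsilon\le\varepsilon_0$. Let $\Gamma_n=\ell_nB_n\mathbb Z^k$ be lattices containing $\mathbb Z^k$, with*

$$\ell_n\to0,\qquad B_n\to B,\qquad\operatorname{dist}(\alpha,\Gamma_n)=o(\ell_n).$$

*Suppose that $\Xi_n$ consists of the points*

$$x_\lambda=\lambda+o(\ell_n),\qquad y_\lambda=\lambda+\ell_nBv(\lambda)+o(\ell_n), \tag{7}$$

*where $\lambda$ runs through a coset of $\Gamma_n/\mathbb Z^k$ in $\mathbb T^k$ and the errors are uniform. Then the sets $\Xi_n$ are quasi-uniform for large $n$, and*

$$\liminf_n\frac2{M_n}\log|\det A_{\Xi_n}|\ge\int_{\mathbb T^k}\mathcal D\cdot v\,d\theta-C\varepsilon^{1+\gamma}. \tag{8}$$

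*Proof.* For small $\varepsilon_0$ and large $n$, the fill distance and the separation are both $\asymp\ell_n$, with constants depending only on $B$ and $v_0$. Choose $\alpha_n\in\Gamma_n$ nearest to $\alpha$. Then

$$f(x_{\lambda-\alpha_n})-x_\lambda=o(\ell_n),\qquad f(y_{\lambda-\alpha_n})-y_\lambda=\ell_nB\big(v(\lambda-\alpha)-v(\lambda)\big)+o(\ell_n).$$

So Lemma 2 applies, and the points $x_\lambda$ contribute $o(M_n)$ to its sum. Lemma 3, applied along convergent sequences $\lambda_n$, shows that uniformly in $\lambda$,

$$\ell_nB^T\nabla L_{y_\lambda}(y_\lambda)=J\big(B^Tg(\lambda)B,v(\lambda)\big)+o(1)=J\big(B^Tg(\lambda)B,v_0\big)+O(\varepsilon)+o(1).$$

Up to $O(\varepsilon^2)+o(1)$, the average contribution of the points $y_\lambda$ is therefore a Riemann sum for

$$\int J\big(B^Tg(\theta)B,v_0\big)\cdot\big(v(\theta-\alpha)-v(\theta)\big)\,d\theta=\int\mathcal D\cdot v\,d\theta.\qquad∎$$

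**Theorem 3.** *If $f$ is not conformal, there is $c>0$ such that every forward orbit contains a quasi-uniform sequence of $c$-unstable sample sets with $h_n\to0$. Their forecast horizons are $\asymp\log(1/h_n)$.*

*Proof.* Choose $\theta$ such that $g=g(\theta)$ and $g'=g(\theta+\alpha)$ are not proportional. This forces $k\ge2$. For any invertible $B_0$,

$$\kappa(B_0^TgB_0)=|\det B_0|\sqrt{\det g}\,(e^Tg^{-1}e)^{k/2},\qquad e=B_0^{-T}e_1.$$

If this quantity agreed for $g$ and $g'$ for every $B_0$, the two matrices would be proportional. By continuity, it differs for some rational $B_0$.

Put $B=B_0D_\sigma$ with $\sigma$ small and rational. Since $F_0$ is not constant, Lemma 4 shows that $F(B^Tg'B,v)-F(B^TgB,v)$ is not constant on the connected set $\mathbb R^k\setminus\mathbb Z^k$. Its gradient is nonzero at some $v_0$, and then $\mathcal D\not\equiv0$. Dividing $B$ by an integer does not change $\mathcal D$, so we may assume that $B\mathbb Z^k\supset\mathbb Z^k$.

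By Dirichlet's theorem, there are integers $q_n\to\infty$ with $\operatorname{dist}(q_n\alpha,\mathbb Z^k)\to0$. Apply Lemma 5 with $\ell_n=1/q_n$, $B_n=B$ and $v=v_0+\tau\mathcal D$. The points (7) can be chosen on the given orbit, because it is dense. The right side of (8) is

$$\tau\int|\mathcal D|^2d\theta-O(\tau^{1+\gamma}),$$

which is positive for a fixed small $\tau>0$. Now apply (2) and Theorem 1. ∎

## 4 Examples

### 4.1 Example: The Pendulum

When $k=1$, every motion is conformal. Theorem 2 therefore applies on any smooth invariant curve of the discrete pendulum in [1] on which the map is smoothly conjugate to an irrational rotation. Experiments on such curves cannot reveal the instability. By contrast, Theorem 3 applies to every quasi-periodic rotation of the two standard angles of a round torus in $\mathbb R^3$.

### 4.2 Example: Greedy Centers for the Two-Link Leg

The selection step in Algorithm 1 of [1] keeps the first state of a trajectory. It keeps each later state whose Euclidean distance from all states already kept exceeds a threshold $\eta$. By compactness, the output is the same for all sufficiently long initial pieces of the trajectory. We denote it by $\Xi(\eta)$. For a dense orbit these sets are quasi-uniform, with $h\asymp\eta$.

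**Theorem 4.** *Consider Example 1. For almost every $\alpha\in\mathbb R^2$, there are $c>0$ and a set $\mathcal E\subset(0,1)$ with*

$$\liminf_{u\to\infty}\frac1u\int_{\mathcal E\cap(e^{-u},1)}\frac{d\eta}\eta>0$$

*such that $\Xi(\eta)$ is $c$-unstable for every $\eta\in\mathcal E$ and every initial state. In particular, $T(\Xi(\eta))\asymp\log(1/\eta)$ as $\eta\to0$ in $\mathcal E$.*

*Proof.* We find scales at which the orbit looks like a slowly drifting lattice. The algorithm then keeps that lattice and one displaced copy, as in (7).

Assume that $1,\alpha_1,\alpha_2$ are rationally independent and that A3 holds for $\alpha$. With $S=\operatorname{diag}(2\pi\sqrt2\,l_1,\,2\pi l_2)^{-1}$, differentiating $\Phi$ gives

$$\hat g(\theta):=Sg(\theta)S=\begin{pmatrix}1&b(\theta)\\b(\theta)&1\end{pmatrix},\qquad b(\theta)=\frac{\cos2\pi(\theta_1-\theta_2)}{\sqrt2}.$$

Write $|z|_\theta^2=z^T\hat g(\theta)z=(z_1+bz_2)^2+(1-b^2)z_2^2$.

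*Step 1: choice of a lattice.* For $x\in\mathbb R$, $y>0$ and $r\in I=(10/21,1/2)$, define

$$W=\begin{pmatrix}x&1-2x\\y&-2y\end{pmatrix},\qquad \Psi(x,y,r)=\int_{\mathbb T^2}F\big(W^T\hat g(\theta)W,(2r,r)\big)\,b(\theta)\,d\theta .$$

We claim that $\partial_r\Psi\ne0$ at some point with $0.73<y<0.76$.

Suppose not. For $r,r'\in I$, the analytic function $\Psi(x,y,r)-\Psi(x,y,r')$ then vanishes on a strip, and hence on the whole half-plane $y>0$. Take $(x,y)=((1+\sigma)/2,\sigma/2)$, so that

$$W=W_\sigma D_\sigma,\qquad W_\sigma=\begin{pmatrix}(1+\sigma)/2&-1\\ \sigma/2&-1\end{pmatrix}.$$

In dimension two, $\kappa(g)=g_{22}/\sqrt{\det g}$. Thus $\kappa(W_0^T\hat gW_0)=4(1+b)/\sqrt{1-b^2}$. Odd functions of $b$ integrate to zero, so Lemma 4 gives

$$\sigma^{-1}\Psi\to4F_0(2r)\int\frac{b^2}{\sqrt{1-b^2}}\,d\theta .$$

This limit depends on $r$, since $F_0(2r)\to-\infty$ as $r\to1/2$. The contradiction proves the claim.

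Fix such a point $(x,y,r)$. Put $B=r^{-1}SW$ and $v_0=(2r,r)$, so that $Bv_0=Se_1$. The function $J(B^Tg(\theta)B,v_0)$ is an even function of $\theta_1-\theta_2$. The addition formula for the cosine therefore gives

$$K:=\int b\,\mathcal D\cdot v_0\,d\theta=\big(\cos2\pi(\alpha_1-\alpha_2)-1\big)\,r\,\partial_r\Psi\ne0 .$$

*Step 2: separation and covering.* Let $\Lambda=r^{-1}W\mathbb Z^2=r^{-1}(\mathbb Z(1,0)+\mathbb Z(x,y))$, and let $Y=\Lambda\cup(\Lambda+e_1)$. This set lies in horizontal rows. In every norm $|\cdot|_\theta$, the gaps along a row alternate between $1$ and $1/r-1\in(1,1.1)$. Adjacent rows are at distance $\sqrt{1-b^2}\,y/r\in(1.03,1.6)$. Since $\frac12\sqrt{1.1^2+1.6^2}<0.98$, there is $\mu>0$ such that, in all these norms:

- (i) distinct points of $Y$ are more than $1+\mu$ apart, except for the pairs $\{\lambda,\lambda+e_1\}$ with $\lambda\in\Lambda$;
- (ii) every point of the plane is within $1-\mu$ of $Y$.

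*Step 3: choice of a drift.* Let $w=(1,\tau)$ and

$$v(\theta)=\frac{B^{-1}Sw}{|w|_\theta}=v_0+\tau B^{-1}Se_2-\tau b(\theta)v_0+O(\tau^2).$$

Since $\mathcal D$ has mean zero, the right side of (8) is $-\tau K+O(|\tau|^{1+\gamma})$. Fix $\tau$ with $\tau K<0$, so small that Lemma 5 applies and this quantity is a number $a>0$. We also take $|\tau|$ small compared with $\mu$.

Call $\eta\in(0,\delta)$ *$\delta$-resonant* if there are $q\ge1$ and $m\in\mathbb Z^2$, with $\gcd(m_1,m_2,q)=1$, such that

$$\mathbb Z^2+\mathbb Z\frac mq=\eta B'\mathbb Z^2,\qquad q\alpha-m=\epsilon\eta Sw' \tag{9}$$

for some $B',w',\epsilon$ satisfying

$$|B'-B|<\delta,\qquad|w'-w|<\delta,\qquad0<\epsilon<\delta. \tag{10}$$

*Step 4: the output of the algorithm.* Consider a sequence of $\delta$-resonant thresholds with $\delta\to0$, and arbitrary initial states $\theta_0$. For $0\le j<q$ and $i\ge0$, the state at time $j+iq$ is

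$$\theta_{j,i}=\lambda_j+(i+j/q)\,\epsilon\eta Sw',\qquad\lambda_j=\theta_0+jm/q .$$

The points $\lambda_j$ form a coset of $\eta B'\mathbb Z^2/\mathbb Z^2$. Uniformly in $\theta$ and for bounded $z,z'$,

$$|\Phi(\theta+\eta Sz)-\Phi(\theta+\eta Sz')|=\eta\big(|z-z'|_\theta+o(1)\big). \tag{11}$$

Since $\Phi$ is bi-Lipschitz, pairs that are not of this form play no role in the selection.

Let $i_j$ be the first $i$ for which $\theta_{j,i}$ has ambient distance greater than $\eta$ from $\theta_{j,0}$. By (11), $\epsilon i_j=1/|w|_{\lambda_j}+o(1)$, uniformly in $j$. Call the states $\theta_{j,0}$ and $\theta_{j,i_j}$ *marked*. They have the form (7), with $\ell_n=\eta$.

In the coordinates $\theta=\lambda_j+\eta Sz$, the marked states lie locally within $O(|\tau|)+o(1)$ of the corresponding points of $Y$. By (i) and the definition of $i_j$, their mutual ambient distances exceed $\eta$. By (ii), every point of $Q$ is within $\eta$ of one of them.

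Now consider the initial piece of the trajectory given by $i\le3/(2\epsilon)$. It contains all marked states. An unmarked state in this piece is within $\eta$ of the earlier state $\theta_{j,0}$ if $i<i_j$. It is within $\eta$ of the earlier state $\theta_{j,i_j}$ if $i>i_j$. By induction on time, the algorithm keeps exactly the marked states. By the covering property, it keeps nothing afterwards.

Also, $|\alpha-m/q|=o(\eta)$. Lemma 5 thus gives $\liminf 2M^{-1}\log|\det A_{\Xi(\eta)}|\ge a$ along every such sequence. Consequently there is a fixed $\delta\in(0,1)$ such that

$$\log|\det A_{\Xi(\eta)}|\ge aM/4$$

for all $\delta$-resonant $\eta$ and all initial states. Let $\mathcal E$ be the set of these thresholds. Instability follows from (2).

*Step 5: frequency of resonance.* Consider the unimodular lattices in $\mathbb R^3$ with a basis $u_1,u_2,u_3$ of the following kind, for some $B',w',\epsilon$ satisfying (10). The vector $u_3$ equals $(\epsilon Sw',z)$ with $z>0$, and the projections of $u_1,u_2$ along $u_3$ onto $\mathbb R^2\times\{0\}$ are the columns of $B'$. These lattices form an open set $\mathcal O$. It is nonempty, as one sees by taking $B'=B$ and $z=1/|\det B|$.

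Suppose that the lattice $\mathcal L_\eta$ of A3 belongs to $\mathcal O$. Then $u_3=((q\alpha-m)/\eta,\,q\eta^2)$, with $q\ge1$ and $(m,q)$ primitive. Projection along $u_3$ sends $((j\alpha-m')/\eta,\,j\eta^2)$ to $(jm/q-m')/\eta$. Hence (9) holds, and $\eta\in\mathcal E$ provided that $\eta<\delta$. By A3, the lower logarithmic density of $\mathcal E$ is at least the Haar measure of $\mathcal O$, which is positive.

The assertion about the horizon follows from Theorem 1. ∎

If the ankle is instead recorded relative to the knee, the same motion takes place on a product of two circles, and $g$ is constant. Theorem 2 then applies to every sample set. A linear change of the measured coordinates thus raises the guaranteed horizon from order $\log(1/h)$ to at least order $h^{-2}\log(1/h)$.

## 5 Conclusion

For quasi-periodic motion, fill-distance bounds of the kind proved in [1] extend beyond logarithmically many steps exactly when the motion is conformal in the measured coordinates. In the nonconformal case, exact data, smooth dynamics and quasi-uniform sampling do not prevent exponential growth. The two-link leg shows that greedy thinning does not prevent it either.

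These results concern powers of the unregularized operator $U_f^\Xi$. They do not assert that every sample set of a nonconformal motion is unstable, and divergence is proved for generic observables rather than for a prescribed one. We do not claim that the horizon in Theorem 2 is optimal.

## Appendix

The proofs use the following published results.

**A1** ([3, Theorem 5 and Lemma 10]). Suppose a kernel on $\mathbb R^d$ has Fourier transform $\asymp(1+|\omega|^2)^{-\tau}$, with $\tau>d/2$. Its restriction to a smooth closed $k$-dimensional submanifold $Q$ has native space $W^{s,2}(Q)$, with an equivalent norm, where $s=\tau-(d-k)/2$. If $z\in W^{s,2}(Q)$ vanishes on a set of sufficiently small fill distance $h$, then $\|z\|_0\lesssim h^s\|z\|_s$.

**A2** ([9, Chapter 7]). Suppose an integral kernel on a closed $k$-manifold is smooth off the diagonal. Suppose that near the diagonal, modulo a smooth function, it has a differentiable asymptotic expansion in terms that are smooth for $z\neq0$ and homogeneous of degrees $\beta,\beta+1,\dots$ in the difference variable $z$, where $\beta>-k$. Then it defines a classical pseudodifferential operator of order $-\beta-k$, whose principal symbol is the Fourier transform of the leading term. The inverse of an invertible elliptic classical operator is classical, with reciprocal principal symbol.

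**A3** ([11, Theorem 1.1]). For $\alpha\in\mathbb R^2$, put

$$\mathcal L_\eta=\{((j\alpha-m)/\eta,\ j\eta^2):j\in\mathbb Z,\ m\in\mathbb Z^2\}.$$

For almost every $\alpha$, the path $u\mapsto\mathcal L_{e^{-u}}$, $u\ge0$, is equidistributed in $SL_3(\mathbb R)/SL_3(\mathbb Z)$ with respect to the Haar probability measure.
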